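# Complexity of Connectionist Learning with Three Training Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Judd proved that it is *NP*-complete to decide whether a given feed-forward network can be made to reproduce given training data. We give a proof by the pigeonhole principle. A binary-valued node must confuse two of any three stimuli, and the confused pair serves as one of three colors. The resulting networks have depth two and fan-in two, and their whole task is to copy the strings 00, 01 and 10. The argument covers all the binary-valued node functions in Judd's report. We also give a short proof of his extension to real-valued nodes.

## 1 Introduction

The least one can ask of a learning network is that it remember its training data. Judd [6] showed that, when the wiring is prescribed, even deciding whether this is possible is *NP*-complete. His result holds at depth two and fan-in three, and the hardness persists however many binary-valued functions are added to the nodes' repertoire. How little does it take to prove this?

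Several reductions are known. Judd's original one simulates a formula, as does the shorter one in his book [7]. Blum and Rivest [2] and Lin and Vitter [9] prove hardness for a few threshold nodes of unbounded fan-in, and Pitt and Valiant [10] use a coloring problem to do so for DNF formulas with few terms. Šíma [12] treats deep regular networks. Doron-Arad [3] gives short reductions for a different problem, in which the instance lists the permitted weights of each edge.

Our proof replaces the formula by a graph. Each edge of the graph becomes a miniature encoder problem in the sense of [1]. The wiring is borrowed from network coding, where Rasala Lehman and Lehman [11] used it to relate graph coloring to the alphabet size of a multicast code (see also [4]). For two message bits $x,y$, their three colors are the functions $x$, $y$ and $x\oplus y$. Neither an AND gate nor a threshold node can compute the third, so their reduction does not give Judd's theorem. The step we add is to discard the message 11. Single AND gates then supply all three colors and all the decoders, and the converse becomes the pigeonhole principle.

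Section 2 defines the problem and Section 3 states the theorem. Section 4 compares the proof with its predecessors, and Section 5 describes its limits. All proofs are in the appendix.

## 2 Judd's Model of Network Learning

### 2.1 Tasks

An *item* is a pair consisting of a *stimulus* in $\{0,1\}^s$ and a *response* in $\{0,1,*\}^r$. The symbol $*$ is a "don't-care". A *task* is a set of items with distinct stimuli.

### 2.2 Architectures

An *architecture* is a directed acyclic graph with $s$ sources, called *input posts*. Its other vertices are *nodes*, and $r$ of its vertices are designated as outputs. A node *reads* its immediate predecessors, whose number is its *fan-in*. The *depth* is the length of a longest path.

### 2.3 Node Functions

There are three binary-valued families, with SAFns $\subseteq$ LSFns $\subseteq$ LUFns.

- SAFns: one AND gate, with optional inverters on its inputs and output.
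- LSFns: linear threshold functions.
- LUFns: all Boolean functions.

There are also two real-valued families. QLFns consists of the functions $E(w_0+\sum_i w_iy_i)$ with $E$ bounded and monotonic. LLFns is the case $E(t)=1/(1+e^{-t})$.

A value *agrees* with 1 if it is at least 0.9, and with 0 if it is at most 0.1. Every value agrees with $*$.

### 2.4 The Decision Problem

A *configuration* over a family $\mathcal F$ assigns to each node a member of $\mathcal F$ of the appropriate arity. It *performs* a task if, on the stimulus of every item, the outputs agree with the response. The language $Perf_{\mathcal F}$ consists of the pairs $(A,T)$ such that some configuration of architecture $A$ over $\mathcal F$ performs task $T$.

## 3 The Intractability of Copying Two Bits

Judd's main theorem is the first clause of the following statement.

**Theorem 1** *$Perf_{SAFns}$ is NP-complete, even for two input posts, depth two, fan-in two, and tasks of three items without don't-cares.*

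The idea is to give each vertex of a graph one node, which sees the stimulus, and to ask that the stimulus be recoverable from the two ends of every edge. Each node confuses some pair of the three stimuli, and adjacent nodes must not confuse the same pair. There are three pairs, so the graph has been 3-colored.

## 4 Why this is Simpler

The proof in [6] has to make the network represent a formula. One kind of item fixes the meaning of true and false, a second kind fixes the meaning of each clause, and a third demands satisfaction. Don't-cares keep these demands from interfering. Our proof needs none of these steps, because *every* binary-valued node already has a color. We answer three possible objections.

- *"Judd later needed only three items too."* The reduction in [7] also has two-bit stimuli and three items. It still builds a gadget for each variable, argues that the items force the gadget to represent complementary literals, and attaches clause nodes of fan-in three. Here a vertex is a single node and there is no forcing argument. Don't-cares disappear, and the fan-in drops to two.

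- *"The Blum–Rivest proof is short already."* It needs unbounded fan-in and an unbounded number of items. Its instances also become trivially performable over LUFns, since a node that sees the whole stimulus can look up the answer. It therefore yields neither Judd's fan-in bound nor his independence from the node functions.

- *"The work has moved into graph coloring."* The only outside fact behind Theorem 1 is the textbook *NP*-completeness of 3-colorability, which takes the place of satisfiability in [6]. A reader who prefers to start from 3SAT will find that the proof of Theorem 5 also gives Judd's main theorem directly, with fan-in three.

## 5 Why this is Not the Whole Story

A real-valued node can distinguish three stimuli, so the pigeonhole argument says nothing about LLFns. For that extension (Theorem 5) we keep Judd's architecture and his idea of reading a truth value from the signs of two weights. We replace his task by a uniform one, and his calculations with weights and limits by a monotonicity argument. The hardness is unconditional. As in [6], membership in *NP* for real-valued nodes needs a convention about precision, and we do not claim it for exact real weights.

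Our constructions use inverters and a growing number of nodes, as Judd's theorem allows. They do not replace the inverter-free variant in [7] or the results for a fixed number of nodes in [2, 9].

## 6 Conclusions

Training a prescribed network is *NP*-complete even when the network has only to repeat three two-bit strings. One bit cannot distinguish three stimuli, and choosing which distinction each node gives up is graph coloring. This also explains why richer binary-valued node functions do not help.

## Acknowledgements

The model and the unrestricted forms of all six statements below are due to Judd [6], whose numbering we keep. The wiring in Theorem 1 comes from [11]. Our descriptions of [7] and [11] are from recollection, and no proof depends on them.

## Appendix

We use three standard facts.

1. Deciding whether the vertices of a graph can be given three colors, with adjacent vertices colored differently, is *NP*-complete [5].
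2. Feasibility of a system of rational linear inequalities is decidable in polynomial time [8]. This is needed only for Corollary 3.
3. 3SAT, the satisfiability problem for clauses of at most three literals on distinct variables, is *NP*-complete [5]. This is needed only for real-valued nodes.

For a two-bit string $\alpha$, let $\delta_\alpha$ be the two-input function that is 1 on $\alpha$ and 0 elsewhere. It is an AND of two possibly inverted inputs, so it belongs to SAFns.

**Theorem 1** *$Perf_{SAFns}$ is NP-complete, even for two input posts, depth two, fan-in two, and tasks of three items without don't-cares.*

**Proof:** Given a graph $G$, build an architecture $A$ with

- two input posts;
- for each vertex $u$, a node $h_u$ that reads both input posts;
- for each edge $uv$, a pair of output nodes that both read $(h_u,h_v)$.

The task $T$ has the stimuli $\Sigma=\{00,01,10\}$ and requires every pair of output nodes to reproduce the stimulus. This instance is built in polynomial time and meets the stated restrictions.

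**Claim:** Some configuration $F$ performs $T$ iff $G$ has a 3-coloring $c$.

*proof* ($\exists F\Leftarrow\exists c$): Name the colors by the members of $\Sigma$, and give $h_u$ the function $\delta_{c(u)}$. Fix an edge $uv$, and let $\kappa(\sigma)$ be the value of $(h_u,h_v)$ on stimulus $\sigma$. It is 10 on $c(u)$, 01 on $c(v)$, and 00 on the remaining stimulus, so $\kappa$ is injective on $\Sigma$. Give the two output nodes of this edge the functions $\delta_{\kappa(10)}$ and $\delta_{\kappa(01)}$. Within $\Sigma$, the first fires exactly on stimulus 10 and the second exactly on stimulus 01. Hence the pair reproduces the stimulus.

*proof* ($\exists F\Rightarrow\exists c$): The node $h_u$ is binary-valued, so it takes the same value on two of the three stimuli. Color $u$ with such a pair. This uses at most three colors. If the ends of an edge had the same color $\{\sigma,\tau\}$, the output nodes of that edge would receive the same inputs on $\sigma$ and $\tau$, and could not reproduce both. This proves the claim.

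For membership in *NP*, guess the positions of the inverters and evaluate the network on each item. □

```
 input 1 ---> h_u ---> output 1        stimulus   h_u h_v   outputs
         \ /      \ /
          X        X                      00        1 0       00
         / \      / \                     01        0 1       01
 input 2 ---> h_v ---> output 2           10        0 0       10
```

Figure 1: The construction for one edge, with $c(u)=00$ and $c(v)=01$. The output nodes compute $\delta_{00}$ and $\delta_{01}$.

**Corollary 2** *Under the same restrictions, $Perf_{\mathcal F}$ is NP-hard for every family $\mathcal F$ of binary-valued functions that contains the four functions $\delta_\alpha$, and in particular for every such family containing SAFns.*

**Proof:** The first half of the claim uses only the $\delta_\alpha$. The second uses only that nodes are binary-valued. □

**Corollary 3** *Theorem 1 holds with LSFns in place of SAFns.*

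**Proof:** Only membership in *NP* remains. Guess a table giving the value of every node on every item, and check it against the responses. Then check, for each node, that some threshold function maps its tabulated inputs to its tabulated values. After shifting the threshold and scaling, this asks for weights with $w_0+\sum_i w_iy_i\ge1$ on the rows of value 1 and $w_0+\sum_i w_iy_i\le-1$ on the others, which is a linear feasibility problem.

If all checks succeed, induction along the acyclic graph shows that these functions produce the table and so perform the task. Conversely, the table of a performing configuration passes all checks. □

**Corollary 4** *Theorem 1 holds with LUFns in place of SAFns.*

**Proof:** Guess the same table. The check at each node is now that equal inputs receive equal values. □

We turn to real-valued nodes. A function is *unate* if, in each argument separately, it is either nondecreasing everywhere or nonincreasing everywhere. Every member of QLFns is unate.

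By *fixed resolution* we mean that the weights come from a fixed finite set, which we take to include the integers in $[-24,24]$, and that evaluating a node and testing agreement count as polynomial-time operations. Under this convention, guessing the weights gives membership in *NP*.

**Theorem 5** *$Perf_{LLFns}$ is NP-hard, even for depth two, fan-in at most three, and tasks without don't-cares. At fixed resolution it is NP-complete.*

**Proof:** Take a 3SAT instance on variables $x_1,\dots,x_n$. The input posts are $a,x_1,\dots,x_n$. For each $j$, a node $h_j$ reads $(a,x_j)$. For each clause $C$, an output node $g_C$ reads the $h_j$ whose variables occur in $C$. Write $N_C(a,x)$ for the value of $g_C$ on stimulus $(a,x)$.

The task contains the $O(n^3)$ stimuli $(a,x)$ in which $x$ has at most three 1s, and demands the response $a\vee C(x)$ at each $g_C$. Setting the variables outside $C$ to 0 changes neither $N_C$ nor $C$. Performing the task is therefore equivalent to

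$$N_C(a,x)\text{ agrees with }a\vee C(x)\quad\text{for all }C\text{ and all }(a,x)\in\{0,1\}^{n+1}.\tag{1}$$

**Claim:** Some configuration $F$ satisfies (1) iff there is a satisfying assignment $\Omega$.

*proof* ($\exists F\Leftarrow\exists\Omega$): We first use Boolean gates. Let $\ell_j$ be the literal of $x_j$ that $\Omega$ makes true, and let $h_j=a\vee\ell_j$. Let $g_C$ be the clause $C$ with each $\ell_j$ replaced by $h_j$ and each $\neg\ell_j$ by $\neg h_j$. When $a=0$ it outputs $C(x)$. When $a=1$ it outputs 1, because $C$ contains some $\ell_j$.

Now replace $\neg y$ by $1-y$, and each OR of $k\le3$ terms by

$$E\bigl(10(y_1+\dots+y_k)-6\bigr).$$

Every node function is then in LLFns, with integer weights in $[-24,24]$, and all signals lie in $[0,1]$. If all terms agree with 0, the value is at most $E(-3)<0.1$. If some term agrees with 1, it is at least $E(3)>0.9$. Each node thus agrees with its Boolean counterpart, and (1) holds.

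*proof* ($\exists F\Rightarrow\exists\Omega$): Set $\Omega_j=1$ if $h_j$ is nondecreasing in both arguments or nonincreasing in both. Otherwise $h_j$ runs in opposite directions in its two arguments, and we set $\Omega_j=0$. In either case,

$$h_j(0,\Omega_j)\ \text{ lies weakly between }\ h_j(0,1-\Omega_j)\ \text{ and }\ h_j(1,\Omega_j).\tag{2}$$

Suppose that $\Omega$ falsifies a clause $C$, and start from the stimulus $(0,\Omega)$. By (1), flipping any variable $x_j$ of $C$ strictly raises $N_C$. This flip changes only the input $h_j$ of $g_C$. Since $g_C$ is unate, the flip must move $h_j$ strictly, in a direction along which $g_C$ is nondecreasing.

By (2), flipping $a$ instead moves each of these $h_j$ in the opposite direction or not at all. Changing the inputs of $g_C$ one at a time gives $N_C(1,\Omega)\le N_C(0,\Omega)\le0.1$, contrary to (1). Hence $\Omega$ satisfies every clause. □

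The first half of this proof needs only ORs of literals, and the second needs only unateness. It therefore applies to SAFns and LSFns as well, and it gives the last of Judd's statements.

**Corollary 6** *$Perf_{QLFns}$ is NP-hard. This remains true when all nodes must use one given nonconstant bounded monotonic $E$, scaled to have infimum 0 and supremum 1.*

**Proof:** For the first statement, QLFns contains LLFns and its members are unate. For the second, choose an affine map $t$ with $E(t(0.3))\le0.1$ and $E(t(0.9))\ge0.9$. Then $E\circ t$ is nondecreasing, and $E(t(y_1+\dots+y_k))$ serves as the OR in the preceding proof. □

Membership in *NP* again follows by guessing the configuration, whenever node functions are taken to have polynomial-length descriptions and polynomial-time evaluation.
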